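# Optimal Bias and Convergence Rate for Adaptive Keyword Selection in Search-Based Advertising

Claude

*Autonomous unpublished manuscript*

**Abstract**

An advertiser with a daily budget must choose among a very large number of keywords whose clickthru rates are unknown. Rusmevichientong and Williamson gave an adaptive algorithm whose convergence rate is independent of the number of keywords. When a click costs at most $1/k$ of the budget and a keyword draws at most $k^\alpha$ expected queries per day, their guarantee has a bias of order $k^{-(1-\alpha)/3}$, a convergence term of order $T^{-1/3}$ after $T$ days, and a further loss caused by variable traffic. Under the same assumptions, we reduce the bias to $k^{-1/2}+k^{-(1-\alpha)}+k^{-1}$ and the convergence term to $O((1+\log_k H)/T)$, where $1/H$ is roughly the average clickthru rate of the best keywords. For constant traffic and $4\le H\le 2^k$, we prove that both terms are optimal up to absolute constants. When the bounds on costs and queries hold for every keyword, we go further. By selecting sets that are not prefixes of the bang-per-buck ordering, we remove the loss from variable traffic and reach a bias of order $k^{-(1-\alpha)}$ times the largest bang-per-buck. This bias is also optimal.

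## 1 Introduction

A company that advertises on a search engine chooses a set of keywords each day and pays for clicks until its budget runs out. If the set is too small, money is left unspent. If it is too large, clicks on poor keywords crowd out clicks on good ones. The right set depends on clickthru rates, and there are far too many keywords to estimate these one at a time.

Rusmevichientong and Williamson [12] formulated this problem. They sort the keywords by expected-profit-to-cost ratio and look for a *prefix* of this ordering whose expected cost is close to the budget. Suppose that a click costs at most $1/k$ of the budget and that each leading keyword draws at most $k^\alpha$ expected queries per period, and put $\delta=k^{\alpha-1}$. Let $Z^*$ be the expected profit of the best set. Let $\rho=E[\min\{S,\mu\}]/\mu$, where $S$ is the number of queries in a period and $\mu$ is its mean. With its optional randomization switched off, their algorithm satisfies [12, Theorem 2]

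$$\frac{\sum_{t=1}^T E[Z_{A_t}]}{TZ^*}\ \ge\ \rho\left(1-k^{-(1+2\alpha)/3}-3\delta^{1/3}\right)-M(\epsilon,T). \tag{1}$$

Here $Z_{A_t}$ is the profit in period $t$. After $\epsilon$ is tuned, $M$ decays as $T^{-1/3}$ and grows linearly with the length $\mathcal I_U$ of the target prefix.

We ask how small the bias and the convergence term can be, and we consider two settings.

1) **The original assumptions.** We replace the right side of (1) by
$$\rho\left(1-k^{-1}-k^{-1/2}-\delta\right)-\frac{C(1+\log_k H)}{T},$$
where $C$ is an absolute constant and $H$ is what the leading keywords would cost if every impression were clicked (Theorem 2). When $\rho=1$, no policy improves the order of either term (Theorem 4).

2) **Bounds on costs and queries for all keywords.** For every distribution of $S$, we obtain an average profit that converges at rate $1/T$ to within $O(L\delta)$ of $Z^*$, where $L$ is the largest profit-to-cost ratio (Theorem 3). The factor $\rho$ disappears from the limit, and $\delta^{1/3}$ becomes $\delta$. This bias is optimal (Theorem 4). For $\alpha<1/2$, prefixes cannot attain it, even with known clickthru rates (Proposition 1).

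The closest work on the static problem is by Muthukrishnan, Pál, and Svitkina [11]. They show that a fractional prefix is optimal when the total number of clicks is random and the shares of the keywords are fixed and known. They also show that prefixes can be suboptimal, though within a factor of two, when the click counts are independent. We use their exchange argument inside classes of keywords with similar costs and combine it with a normal approximation. Replacing sums of small items by a limit law is a familiar device in stochastic optimization; see Li and Yuan [9].

A loss of order $k^{-1/2}$ for a static rule with known parameters goes back to Gallego and van Ryzin [7], and Lemma 1 uses their variance bound. Learning a bang-per-buck threshold from a sample is due to Devanur and Hayes [5]. Balseiro et al. [2] show that a threshold fitted to one complete record of $n$ requests loses $O(\sqrt{n\log n})$ on the next $n$. Our advertiser has no such record: she sees clicks only on selected keywords, and only until the budget is spent. This censoring is what makes the term $\log_k H$ necessary. These results also compare with a fluid relaxation, which can exceed $Z^*$ by order $k^{-1/2}$, so they do not reach the accuracy of Theorem 3. Bandits with knapsacks [1] and their combinatorial version [13] allow partial feedback, but they have one budget for the whole horizon and regret bounds that grow polynomially with the number of arms.

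Both of our algorithms convert the censored feedback into exact samples from a conditional distribution, in the sense of Canonne, Ron, and Servedio [4], and then descend through nested intervals as those authors do. The first algorithm also borrows from unbounded search [3] and from selection by sampling [6].

Section 2 gives the model and Section 3 treats known clickthru rates. Section 4 contains the main theorem, Section 5 the extension beyond prefixes, and Section 6 the lower bounds. The proofs are in the appendix.

## 2 Problem Formulation and Assumptions

We use the model of [12]. There are $N$ keywords, and each period starts with a budget of 1. In period $t$ the advertiser selects a set $A_t$, and then $S^t$ queries arrive one by one. The $S^t$ are independent copies of a random variable $S$ with mean $\mu\in(1,\infty)$.

Each query is for keyword $i$ with probability $\lambda_i$, where $\sum_i\lambda_i\le1$. If $i\in A_t$ and the balance is at least the cost-per-click $c_i>0$, the ad is shown. This impression is clicked with probability $p_i$. A click costs $c_i$ and yields a profit with mean $\pi_i\ge0$. All of these random draws are independent.

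The $p_i$ are unknown, and all other parameters are known. A policy observes its own impressions in order, together with the clicks, and it may randomize. We write $Z_A$ for the profit of the set $A$ in one period and assume that $Z^*=\max_A E[Z_A]>0$.

Let $[\ell]=\{1,\dots,\ell\}$. We call $r_i=\pi_i/c_i$ the *ratio* of keyword $i$, $\mu\lambda_i$ its *volume*, and $w_i=\mu\lambda_ip_ic_i$ its *load*. Let $L=\max_i r_i$, and define

$$x(A)=\sum_{i\in A}w_i,\qquad y(A)=\sum_{i\in A}w_ir_i,\qquad v(A)=\sum_{i\in A}w_ic_i .$$

Fix $k\ge2$ and $0\le\alpha<1$. A keyword is *small* if $c_i\le1/k$ and $\mu\lambda_i\le k^\alpha$. A small keyword has load at most $\delta=k^{\alpha-1}$. The following is Assumption 1 of [12].

**Assumption 1** *There is an index $\mathcal I^*<N$ with $x([\mathcal I^*])\le1<x([\mathcal I^*+1])$. The ratios satisfy $r_1\ge\dots\ge r_{\mathcal I^*}\ge\max_{i>\mathcal I^*}r_i$, and the keywords $1,\dots,\mathcal I^*+1$ are small.*

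Our main theorem needs only this assumption. The extension in Section 5 also uses the next one.

**Assumption 2** *All keywords are small.*

The convergence rate in the main theorem depends on

$$H=\mu\sum_{i\le \mathcal I^*+1}\lambda_ic_i,\qquad\text{which satisfies}\qquad 1<H\le\min\{(\mathcal I^*+1)\delta,\ \mu/k\}.$$

Up to a factor of two, $1/H$ is the average of $p_1,\dots,p_{\mathcal I^*+1}$ with weights $\lambda_ic_i$. Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

## 3 A Static Setting: When Clickthru Rates Are Known

The proofs for this section are in Appendix A, except that Proposition 1 is proved in Appendix D.1.

### 3.1 The Profit of a Prefix

Let $h(x)=E[\min\{1,xS/\mu\}]$. This function is concave and nondecreasing, with $h(0)=0$, $h(1)=\rho$, and $h(x)\le\min\{1,x\}$.

**Lemma 1** *Let $A$ be a set of keywords with costs at most $1/k$, and let $x=x(A)>0$ and $y=y(A)$. Let $Y_n$ be the amount that $A$ would spend on the first $n$ queries if there were no budget. Then*

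$$\Big(1-\frac1k\Big)\frac yx\,E[\min\{1,Y_S\}]\ \le\ E[Z_A]\ \le\ \frac yx\,E[\min\{1,Y_S\}]+\frac Lk, \tag{2}$$

$$\Big(1-\frac1k-\frac1{2\sqrt k}\Big)\frac yx\,h(x)\ \le\ E[Z_A]\ \le\ \frac yx\,h(x)+\frac Lk. \tag{3}$$

Let $\bar N$ be the largest index such that $1,\dots,\bar N$ are all small. The advertiser can compute it, and $\bar N\ge\mathcal I^*+1$. Put $\psi(x)=x$ for $x\le1$ and $\psi(x)=(1-\delta)/x$ for $x>1$.

**Lemma 2** *Under Assumption 1, for every $0\le\ell\le\bar N$,*

$$E[Z_{[\ell]}]\ \ge\ \rho\Big(1-\frac1k-\frac1{2\sqrt k}\Big)\,\psi\big(x([\ell])\big)\,Z^*.$$

Thus overshooting the budget costs about as much as undershooting it. An algorithm can aim at load 1, without the safety margin used in [12].

### 3.2 An Approximation That Goes Beyond Prefixes

Among keywords with nearly equal ratios, those with cheaper clicks make the spending less variable. A prefix ignores this, and the resulting loss is of order $k^{-1/2}$.

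**Proposition 1** *For every sufficiently large integer $k$, there is an instance satisfying Assumptions 1 and 2, with $\alpha=0$, $L=2$, and constant $S$, in which every prefix earns at most $Z^*-1/(13\sqrt k)$ in expectation.*

To account for the variance, let $\xi$ be a standard normal variable independent of $S$. On the cone $\mathcal K=\{(x,y,v):0\le y\le Lx,\ 0\le v\le x/k\}$, define $F(0,0,0)=0$ and otherwise

$$F(x,y,v)=\frac yx\,E\left[\min\left\{1,\ \frac S\mu x+\xi\sqrt{\frac S\mu\Big(v-\frac{x^2}\mu\Big)^+}\right\}\right].$$

We abbreviate $F(x(A),y(A),v(A))$ to $F(A)$. The next two lemmas show that $F$ is accurate and stable.

**Lemma 3** *If all costs in $A$ are at most $1/k$, then $|E[Z_A]-F(A)|\le2L/k$.*

**Lemma 4** *On $\mathcal K$ we have $0\le F\le L\min\{1,x\}$, and $F$ is nondecreasing in $y$. If $\eta\ge1/k$ and two points of $\mathcal K$ satisfy*

$$|x-x'|\le\eta(1+x),\qquad|y-y'|\le L\eta(1+x),\qquad|v-v'|\le\eta^2(1+x),$$

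*then $|F(x,y,v)-F(x',y',v')|\le CL\eta$.*

Fix an integer $m\ge1$. For $1\le j\le m$, let *class* $j$ consist of the keywords with $(j-1)/(km)<c_i\le j/(km)$, and put $\tilde c_i=j/(km)$ for these keywords. Sort each class by decreasing ratio. A *multi-prefix* is a union of one prefix, possibly empty, from each class.

**Theorem 1** *Under Assumption 2, for every distribution of $S$, some multi-prefix $A$ satisfies*

$$E[Z_A]\ \ge\ Z^*-CL\Big(\delta+\frac1{\sqrt{km}}\Big).$$

## 4 Unknown Clickthru Probabilities Under the Original Assumptions

### 4.1 Turning Impressions into Exact Samples

We never estimate an individual $p_i$. Instead, we add a fictitious keyword 0 with a known load $b$, and we sample keywords in proportion to their loads. Call a query *open* if the balance is at least $1/k$ when it arrives, and write $\lambda(A)=\sum_{i\in A}\lambda_i$.

> **Sample$(A,b,n)$**
>
> Repeat until $n$ values have been output:
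>
> 1) With probability $kb/(kb+\mu\lambda(A))$, output 0.
> 2) Otherwise, read the next unread impression made on an open query, selecting $A$ in further periods until one is available. If it is a clicked impression of keyword $i$, output $i$ with probability $kc_i$.
>
> Each call starts with no stored impressions.

Figure 1: The Sample procedure.

**Lemma 5** *Suppose that all costs in $A$ are at most $1/k$. Given the past, the outputs of Sample$(A,b,n)$ are independent. Each equals 0 with probability $b/(b+x(A))$ and equals $i\in A$ with probability $w_i/(b+x(A))$. The expected number of periods used is at most $\big(1+\frac nk\max\{2,1/b\}\big)/\rho$.*

### 4.2 An Optimal Adaptive Algorithm

The algorithm in Figure 2 first finds a prefix whose load is about 1 or more. It then shortens this prefix until the load is bounded, and finally cuts it at load 1.

> **Prefix Search**
>
> INITIALIZATION: Let $K=\lceil C_0k\rceil$, where $C_0$ is a sufficiently large absolute constant.
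>
> DESCRIPTION:
>
> - Phase 1: For $j=0,1,2,\dots$, let $\ell\le\bar N$ be the largest index with $\mu\sum_{i\le\ell}\lambda_ic_i\le K^{2^j}$, and call Sample$([\ell],1,2^jK)$. End the phase if the fraction of zeros is at most $1/2+K^{-1/2}$.
> - Phase 2: Call Sample$([\ell],1,K)$ and let $D$ be the number of zeros. If $D\ge K/8$, end the phase. Otherwise let $R=4D+\lceil\sqrt K\rceil$, replace $\ell$ by the $R$th smallest of the $K$ values, and repeat.
> - Phase 3: Call Sample$([\ell],1,K)$ repeatedly until $K$ zeros have appeared, and discard all values after the $K$th zero. If at least $K$ nonzero values remain, replace $\ell$ by $i-1$, where $i$ is the $K$th smallest of them.
>
> OUTPUT: Select $[\ell]$ in all remaining periods.

Figure 2: The Prefix Search algorithm. Order statistics count repeated values.

The following is our main result. Its proof is in Appendix B.

**Theorem 2** *Let $(A_t:t\ge1)$ be the sets selected by Prefix Search. Under Assumption 1, for every $T\ge1$,*

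$$\frac{\sum_{t=1}^TE[Z_{A_t}]}{TZ^*}\ \ge\ \rho\left(1-\frac1k-\frac1{\sqrt k}-\frac1{k^{1-\alpha}}\right)-\frac{C(1+\log_kH)}T .$$

### 4.3 Discussion of Theorem 2

**Approximation Guarantee:** Each of $1/k$, $k^{-1/2}$, and $\delta$ is at most $\delta^{1/3}$, so the limiting guarantee improves on (1) for all $k$ and $\alpha$. For the values $k=1000$ and $\alpha=0.43$ calibrated in [12], it rises from about $0.18\rho$ to about $0.95\rho$.

**Convergence Rate:** One term of $M(\epsilon,T)$ is at least $64\mu\mathcal I_U/(kT)\ge64\,\mathcal I_UH/T$, by the inequalities that end the proof of Lemma 14 in [12]. Theorem 2 replaces $\mathcal I_UH$ by $1+\log_kH$ and has no $T^{-1/3}$ term. The new rate does not depend on the profits or on $\rho$. If the leading keywords have average clickthru rate at least $k^{-O(1)}$, the convergence term amounts to a constant number of periods' profit in total. We have not optimized $C$, which is large.

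**Information Used:** The algorithm does not need to know $T$, $H$, or any feature of $S$ other than $\mu$. It does use the order of the impressions within a period. The policy class of [12] allows this, although the algorithm there uses only daily totals.

## 5 An Extension to Multi-Prefix Sets

Theorem 1 suggests that we estimate the loads of all prefixes of all classes and then maximize $F$. When $S$ is highly variable, the best set may have a load far from 1, so the estimates must be accurate at every scale. The algorithm in Figure 3 obtains them by repeatedly halving the fictitious load.

> **Multi-Prefix Search**
>
> INITIALIZATION: Choose an integer $1\le m\le k^{1-\alpha}$. Let $J=\lceil\log_2\mu\rceil$ and $n=\lceil C_1km\ln\mu\rceil$, where $C_1$ is a sufficiently large absolute constant.
>
> DESCRIPTION: For each class, let $P$ be the whole class, and perform these steps for $b=2^J/m,\ 2^{J-1}/m,\dots,1/m$.
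>
> 1) Call Sample$(P,b,n)$ and let $D$ be the number of zeros.
> 2) For every prefix $Q\subseteq P$, set $\hat x(Q)=b\cdot\#\{\text{values in }Q\}/\max\{1,D\}$, overwriting any earlier estimate.
> 3) If some prefix $Q\subseteq P$ has $\hat x(Q)\ge b/2$, replace $P$ by the shortest one.
>
> Afterwards, replace each $\hat x(Q)$ by the maximum of $\hat x$ over the prefixes of $Q$, including $Q$. Let $\hat w_i\ge0$ be the increments of $\hat x$ along the class.
>
> OUTPUT: In all remaining periods, select a multi-prefix $\hat A$ that maximizes
> $$\hat F(A)=F\Big(\sum_{i\in A}\hat w_i,\ \sum_{i\in A}\hat w_ir_i,\ \sum_{i\in A}\hat w_i\tilde c_i\Big).$$

Figure 3: The Multi-Prefix Search algorithm.

**Theorem 3** *Let $(A_t:t\ge1)$ be the sets selected by Multi-Prefix Search. Under Assumptions 1 and 2, for every distribution of $S$ and every $T\ge1$,*

$$\frac{\sum_{t=1}^TE[Z_{A_t}]}{TZ^*}\ \ge\ 1-C\,\frac L{Z^*}\left(\frac1{k^{1-\alpha}}+\frac1{\sqrt{km}}\right)-\frac{Cm^3\ln^2\mu}{\rho T}.$$

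*In particular, for $m=\max\{1,\lfloor k^{1-2\alpha}\rfloor\}$, the limiting average profit is at least $Z^*-CL\delta$.*

The proof is in Appendix C. The parameter $m$ trades bias against speed, and the rate is again independent of $N$. The bias is measured in units of $L$, so the relative bias is $O(\delta)$ when $L=O(Z^*)$. When $L$ is much larger than $Z^*$, Theorem 2 can be the stronger statement. We do not claim that the factor $m^3\ln^2\mu/\rho$ is optimal.

## 6 Lower Bounds on Biases and Convergence Rates

The next theorem, proved in Appendix D, holds even for policies that know $T$ and observe every query.

**Theorem 4** *Let $k$ be an integer larger than an absolute constant, let $0\le\alpha<1$ and $T\ge1$, and consider any policy.*

*(a) For every $\bar H\in[4,2^k]$, there is an instance satisfying Assumption 1, with constant $S$ and $H\le\bar H$, on which*

$$\frac{\sum_{t=1}^TE[Z_{A_t}]}{TZ^*}\ \le\ 1-c\min\left\{1,\ \frac1{\sqrt k}+\frac1{k^{1-\alpha}}+\frac{1+\log_k\bar H}T\right\}.$$

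*(b) There is an instance satisfying Assumptions 1 and 2, with $\rho\ge1/400$ and $\mu\le Ck^3T$, on which the average expected profit is at most $Z^*-cL\delta$.*

*(c) There is an instance satisfying Assumption 1, with $\rho=3/4$, $H\le2$, $L\le2Z^*$, and $\mu\le Ck^4T$, on which the average expected profit is at most $(1-c)Z^*$.*

Constant $S$ means $\rho=1$. Part (a) and Theorem 2 therefore determine the minimax loss for constant traffic up to an absolute constant, at every horizon.

In parts (b) and (c), $\mu$ grows only linearly with $T$, so a convergence term like that of Theorem 3 vanishes along these instances. Part (b) then shows that the bias $L\delta$ cannot be reduced. Part (c) shows that Assumption 2 cannot be dropped from Theorem 3.

# Appendix

## A Proofs of Results in Section 3

We use two elementary facts. First, if $e_i$ is the expected amount spent on keyword $i$ when $A$ is selected, then

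$$E[Z_A]=\sum_{i\in A}r_ie_i,\qquad0\le e_i\le w_i,\qquad\sum_ie_i\le1. \tag{4}$$

In particular, $0\le E[Z_A]\le\min\{y(A),L\}$.

Second, if a random variable $Y$ has mean $u\ge0$ and variance at most $u/k$, then

$$\Big(1-\frac1{2\sqrt k}\Big)\min\{1,u\}\le E[\min\{1,Y\}]\le\min\{1,u\}. \tag{5}$$

The upper bound is Jensen's inequality. For the lower bound, put $a=\min\{1,u\}$, so that $u=a^2+a|1-u|$. Then

$$E|1-Y|\le\sqrt{(1-u)^2+u/k}\le|1-u|+a/\sqrt k.$$

It remains to use the identity $\min\{1,Y\}=(1+Y-|1-Y|)/2$.

### A.1 Proof of Lemma 1

**Proof:** The open queries of a period form an initial segment $1,\dots,\tau$, with $\tau\le S$. No ad in $A$ is blocked on these queries, so they cost $Y_\tau$. Whether a query is open is independent of its keyword, click, and profit. By Wald's identity, $E[Y_\tau]=xE[\tau]/\mu$, and the expected profit from open queries is $yE[\tau]/\mu=(y/x)E[Y_\tau]$.

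Either $\tau=S$ or $Y_\tau>1-1/k$. Hence

$$(1-1/k)\min\{1,Y_S\}\le Y_\tau\le\min\{1,Y_S\}.$$

The remaining queries cost less than $1/k$ in total, so their expected profit lies in $[0,L/k]$. This proves (2).

The variable $Y_n$ has mean $u=nx/\mu$ and variance at most $nv(A)/\mu\le u/k$. Applying (5) conditionally on $S$ gives (3). ■

### A.2 Proof of Lemma 2

**Proof:** Let $x^*=x([\mathcal I^*])$ and $y^*=y([\mathcal I^*])$. Then $1-\delta<x^*\le1$ and $r_{\mathcal I^*}\le y^*/x^*$. By (4) and the ordering of the ratios,

$$Z^*\le r_{\mathcal I^*}+\sum_{i\le\mathcal I^*}(r_i-r_{\mathcal I^*})w_i=y^*+r_{\mathcal I^*}(1-x^*)\le y^*/x^*.$$

Put $x=x([\ell])$ and $y=y([\ell])$. The case $x=0$ is trivial. If $0<x\le1$, then $\ell\le\mathcal I^*$, so $y/x\ge y^*/x^*\ge Z^*$, and $h(x)\ge\rho x$ by concavity. If $x>1$, then $y\ge y^*\ge(1-\delta)Z^*$ and $h(x)\ge\rho$. In both cases the result follows from (3). ■

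### A.3 Proof of Lemma 3

**Proof:** We use the mean central limit theorem [8, Theorem 1.1 and equation (10)]. It states that if $X_1,\dots,X_n$ are i.i.d. with mean zero and variance $\sigma^2>0$, and $f$ is 1-Lipschitz, then

$$\big|E f(X_1+\dots+X_n)-Ef(\sigma\sqrt n\,\xi)\big|\le E|X_1|^3/\sigma^2.$$

Assume $x(A)>0$, since otherwise $E[Z_A]=F(A)=0$. The centered increments of $Y_n$ have variance $(v(A)-x(A)^2/\mu)/\mu$ and absolute value at most $1/k$. The right side above is therefore at most $1/k$. If the variance is zero, there is no error at all.

Conditioning on $S$, we find that $F(A)$ is within $L/k$ of $(y(A)/x(A))E[\min\{1,Y_S\}]$. By (2), so is $E[Z_A]$. ■

### A.4 Proof of Lemma 4

**Proof:** For $0\le s\le1$, let $g(u,s)=E[\min\{1,u+s\sqrt u\,\xi\}]$ and $G(x,s)=E[g(xS/\mu,s)]$. On $\mathcal K$, since $v/x\le1/k$,

$$F(x,y,v)=\frac yx\,G(x,s),\qquad\text{where}\quad s^2=\Big(\frac vx-\min\Big\{\frac x\mu,\frac1k\Big\}\Big)^+\le\frac1k .$$

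For such $s$, (5) gives $0\le G(x,s)\le h(x)\le\min\{1,x\}$. This proves the first sentence of the lemma.

Next we bound the derivatives of $G$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $u,s>0$ and $z=(1-u)/(s\sqrt u)$,

$$\partial_sg=-\sqrt u\,\varphi(z),\qquad u\,\partial_ug=u\,\Phi(z)-\tfrac12s\sqrt u\,\varphi(z).$$

Since $z^2\ge u+1/u-2$, we have $\sqrt u\,\varphi(z)\le C\min\{1,u\}$. For $u\ge1$ we also have $\Phi(z)\le e^{-z^2/2}\le e^{1-u/2}$, so $u\Phi(z)\le C\min\{1,u\}$ for all $u$. Averaging over $S$ gives

$$|\partial_sG|+|x\,\partial_xG|\le C\min\{1,x\}. \tag{6}$$

The resulting Lipschitz bounds extend to $s=0$ by continuity.

We may assume $\eta\le1/4$, because $0\le F\le L$. Put $\theta=\eta(1+x)/x\ge\eta$, with $\theta=\infty$ if $x=0$. If $\theta\ge1/2$, then $x\le4\eta$ and $x'\le6\eta$, so both values of $F$ lie in $[0,6L\eta]$.

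If $\theta<1/2$, then $|x'-x|\le\theta x$, $x'\ge x/2$, and $|1/x-1/x'|\le2\theta/x$. Consequently

$$\Big|\frac yx-\frac{y'}{x'}\Big|\le4L\theta,\qquad\Big|\frac vx-\frac{v'}{x'}\Big|\le2\eta\theta+\frac{2\theta}k.$$

The term $\min\{x/\mu,1/k\}$ changes by at most $\theta/k$. Since $1/k\le\eta\le\theta$, we get $|s^2-s'^2|\le5\theta^2$, and so $|s-s'|\le\sqrt5\,\theta$. By (6), the two values of $F$ differ by at most $CL\theta\min\{1,x\}$. Finally, $\theta\min\{1,x\}\le2\eta$. ■

### A.5 Proof of Theorem 1

**Proof:** Let $\varepsilon=1/\sqrt{km}$ and $\tilde v(A)=\sum_{i\in A}w_i\tilde c_i$. Then $0\le\tilde v(A)-v(A)\le\varepsilon^2x(A)$.

Let $A^*$ be an optimal set. In each nonempty class $j$, replace the members of $A^*$ by a fractional prefix with the same load, that is, a prefix together with a fraction $q_j\in[0,1]$ of the next keyword. This preserves $x$ and $\tilde v$, and it changes $y(A^*)$ to some $y^\circ\in[y(A^*),Lx(A^*)]$.

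Now consider all vectors $(q_j)$ in the unit cube that give the same values of $x$, $y^\circ$, and $\tilde v$. They form a nonempty polytope cut out by three linear equations, so a vertex has at most three fractional coordinates. Rounding these down gives a multi-prefix $A$ with

$$|x(A)-x(A^*)|\le3\delta,\qquad|y(A)-y^\circ|\le3L\delta,\qquad|v(A)-v(A^*)|\le\varepsilon^2x(A^*)+3\delta/k.$$

Because $\delta\ge1/k$, Lemma 4 applies with $\eta=3\delta+\varepsilon$. It gives

$$F(A)\ge F(x(A^*),y^\circ,v(A^*))-CL\eta\ge F(A^*)-CL\eta.$$

Applying Lemma 3 to $A$ and $A^*$ completes the proof. ■

## B Proof of Theorem 2

The proof uses Lemma 5 and one lemma for each phase. Write $X=1+x([\ell])$ for the current prefix. Let $X_1$ and $X_2$ be its values at the ends of Phases 1 and 2, and let $J_1$ be the last value of $j$ in Phase 1.

**Lemma 6** *$E[(2-X_1)^+]\le11K^{-1/2}$ and $E[2^{J_1}]\le2+4\log_KH$.*

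**Lemma 7** *$E[(2-X_2)^+]\le12K^{-1/2}$ and $E[X_2]\le384$. The expected number of calls in Phase 2 is at most $2+8E[2^{J_1}]$.*

**Lemma 8** *The load $x$ of the final prefix satisfies $E[\psi(x)]\ge1-\delta-14K^{-1/2}$.*

We first deduce the theorem.

**Proof:** Suppose that a policy explores for $\Theta$ periods and then repeats one set. Suppose also that, given the exploration, this set has expected profit at least a random amount $V\in[0,\bar V]$. Expected profits are nonnegative, so

$$\sum_{t=1}^TE[Z_{A_t}]\ \ge\ E[(T-\Theta)^+V]\ \ge\ T\,E[V]-\bar V\,E[\Theta]. \tag{7}$$

By Lemma 2 we may take $V=\rho(1-\frac1k-\frac1{2\sqrt k})\psi(x)Z^*$ and $\bar V=\rho Z^*$. For $C_0\ge784$ we have $14K^{-1/2}\le1/(2\sqrt k)$. Lemma 8 then gives

$$E[V]\ge\rho\,(1-1/k-1/\sqrt k-\delta)\,Z^*.$$

By Lemma 5, round $j$ of Phase 1 uses at most $C2^j/\rho$ periods in conditional expectation, and each later call uses at most $C/\rho$. Given $X_2$, Phase 3 needs $KX_2$ values on average, and hence at most $X_2+1$ calls on average. Lemmas 6 and 7 now give $\rho E[\Theta]\le C(1+\log_kH)$. Substituting into (7) proves the theorem. ■

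### B.1 Proof of Lemma 5

**Proof:** Put $x=x(A)$. If $\lambda(A)=0$, the call outputs only zeros and uses no periods, so assume $\lambda(A)>0$.

Concatenate the open queries of successive periods in which $A$ is selected. Whether a query is open is decided before its keyword and click are drawn. The concatenated sequence is therefore i.i.d. with the original law, and it is infinite because $\mathcal P\{S\ge1\}>0$.

Hence the iterations of the procedure are i.i.d. One iteration outputs 0 with probability $kb/(kb+\mu\lambda(A))$. It outputs $i$ with probability

$$\frac{\mu\lambda(A)}{kb+\mu\lambda(A)}\cdot\frac{\lambda_i}{\lambda(A)}\cdot p_i\,kc_i=\frac{kw_i}{kb+\mu\lambda(A)} .$$

This proves the claim about the outputs.

Let $\nu$ be the number of open queries up to the last impression read, and let $B$ be their total cost. By Wald's identity, the expected number of impressions read is $n\mu\lambda(A)/(k(b+x))$. By the same identity,

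$$E[\nu]=\frac{n\mu}{k(b+x)},\qquad E[B]=\frac{nx}{k(b+x)} .$$

Let $\Theta$ be the number of periods in the call. In every period but the last, all open queries are among these $\nu$. In such a period, either all $S^t$ queries are open, or the open queries cost more than $1-1/k\ge1/2$. Thus

$$\sum_{t\le\Theta}\min\{1,S^t/\mu\}\le1+\nu/\mu+2B.$$

The event $\{\Theta\ge t\}$ is independent of $S^t$, so the left side has mean $\rho E[\Theta]$. The result follows because $(1+2x)/(b+x)\le\max\{2,1/b\}$. ■

### B.2 Proof of Lemma 6

**Proof:** Let $q_j$ be the probability of a zero in round $j$, and let $\hat q_j$ be the observed fraction of zeros. Given that the round is reached, $\hat q_j$ has mean $q_j$ and variance at most $1/(4\cdot2^jK)$.

In the last round, $q_j=1/X_1$ and $\hat q_j\le1/2+K^{-1/2}$. If $X_1<2$, it follows that

$$(2-X_1)/4\le q_j-1/2\le K^{-1/2}+|\hat q_j-q_j|.$$

We bound the last deviation by the sum of the deviations in all rounds reached. This gives

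$$E[(2-X_1)^+]\le4K^{-1/2}+2\sum_{j\ge0}(2^jK)^{-1/2}\le11K^{-1/2}.$$

Let $j_0$ be the least $j\ge0$ with $K^{2^j}\ge H$, so that $2^{j_0}\le1+2\log_KH$. In each round $j\ge j_0$ we have $\ell\ge\mathcal I^*+1$, and so $q_j<1/2$. By Chebyshev's inequality, the phase continues past such a round with probability at most $1/4$. Therefore $E[2^{J_1}]\le\sum_{i\ge0}2^{j_0+i}4^{-i}=2^{j_0+1}$. ■

### B.3 Proof of Lemma 7

Here and in Appendix B.4, we represent each output of Sample$([\ell],1,\cdot)$ by a uniform point $U\in(0,X]$. The output is 0 if $U\le1$, and it is $i$ if $1+x([i-1])<U\le1+x([i])$. By Lemma 5 this gives the correct law.

**Proof:** Consider one call in Phase 2. If the phase does not end, then $D<R\le K$, and the new value $X'\le X$ satisfies $U_{(R)}\le X'\le U_{(R)}+\delta$.

*Progress.* We claim that, with probability at least $1/2$, either the phase ends, or $X>7$ and $X'\le\max\{7,XK^{-1/4}\}$.

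If $X\le7$, then $E[D]\ge K/7$, and the claim follows from Chebyshev's inequality for large $K$.

If $X>7$, put $u=\max\{7,XK^{-1/4}\}-1\in[6,X]$ and $a=Ku/X\ge\frac67K^{3/4}$. Let $D_u$ be the number of points in $(0,u]$. Then $D_u-4D$ is a sum of $K$ i.i.d. terms in $\{-3,0,1\}$. Its mean is $K(u-4)/X\ge a/3$ and its variance is at most $9a$. For large $K$, it is therefore at least $a/6\ge\lceil\sqrt K\rceil$ with probability at least $1-324/a\ge1/2$. On this event $D_u\ge R$, so either the phase ends or $X'\le u+1$. This proves the claim.

Divide $[1,\infty)$ into the ranges $[1,7]$ and $(7K^{j/4},7K^{(j+1)/4}]$ for $j\ge0$. Since $X$ never increases, the claim shows that at most two calls are made from each range in expectation, given Phase 1. Because $X_1\le1+K^{2^{J_1}}$, at most $1+4\cdot2^{J_1}$ ranges can be visited. This gives the bound on the number of calls. It also gives

$$E\Big[\sum_{\text{calls}}\frac1X\Big]\le2+\frac27\sum_{j\ge0}K^{-j/4}\le3 . \tag{8}$$

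*The final value is bounded.* If a call ends the phase, then $D(D-1)\ge K^2/128$. Since $E[D(D-1)]\le K^2/X^2$, this has probability at most $128/X^2$. By (8), $E[X_2]\le128\cdot3$.

*The prefix is rarely cut too far.* Say that a call *overcuts* if the phase continues and $X'<2$. Let $D_2$ be the number of points in $(0,2]$. An overcut implies $D_2\ge R$, and hence $D_2\ge\sqrt K$ and $D\le D_2/4$.

Given $D_2$, the variable $D$ is binomial with success probability $1/\min\{X,2\}\ge1/2$. Hoeffding's inequality gives $\mathcal P\{D\le D_2/4\mid D_2\}\le e^{-D_2/8}$. The call therefore overcuts with probability at most

$$e^{-\sqrt K/8}\,\mathcal P\{D_2\ge1\}\le2Ke^{-\sqrt K/8}/X.$$

By (8), the probability of any overcut is at most $6Ke^{-\sqrt K/8}$, which is at most $K^{-1/2}$ for large $K$. Without an overcut, $(2-X_2)^+=(2-X_1)^+$. In every case, $(2-X_2)^+\le1$. Lemma 6 completes the proof. ■

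### B.4 Proof of Lemma 8

**Proof:** Take a unit-rate Poisson process of (position, time) pairs in $(0,\infty)^2$, independent of the earlier phases. The positions in $(0,X_2]$, read in time order, are i.i.d. uniform, and we use them as the points of Phase 3.

Let $\Gamma$ be the time of the $K$th point with position in $(0,1]$. Among the earlier points with position greater than 1, let $1+W$ be the $K$th smallest position. Given $\Gamma$, these positions form a Poisson process of rate $\Gamma$. Hence $W=\Gamma'/\Gamma$, where $\Gamma$ and $\Gamma'$ are independent gamma variables of shape $K$. For $K\ge7$,

$$E[(W-1)^2]=\frac{2K+2}{(K-1)(K-2)}\le\frac4K .$$

If $1+W\le X_2$, the final load $x$ lies in $[W-\delta,W)$. Otherwise the prefix is unchanged and $x=X_2-1<W$. In both cases,

$$\min\{X_2-1,\,W-\delta\}\le x\le W.$$

Recall that $\psi(x)=x$ for $x\le1$, and note that $\psi(x)\ge1-\delta-(x-1)$ for $x>1$. It follows that

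$$\psi(x)\ge1-\delta-|W-1|-(2-X_2)^+ .$$

Taking expectations and using Lemma 7 gives the result. ■

## C Proof of Theorem 3

Let $\varepsilon=1/\sqrt{km}$. Since $m\le k^{1-\alpha}$ and $\mu>k$, we have $\delta\le1/m$ and $1/\mu<1/k\le\varepsilon\le1$. The proof rests on the following estimate.

**Lemma 9** *With probability at least $1-1/\mu$, the final estimates satisfy $|\hat x(Q)-x(Q)|\le\varepsilon\,(x(Q)+1/m)$ for every prefix $Q$ of every class.*

**Proof:** The Dvoretzky–Kiefer–Wolfowitz inequality [10] states that the empirical distribution function of $n$ i.i.d. samples is uniformly within $\gamma$ of the true one, except with probability at most $2e^{-2n\gamma^2}$. We apply it to each call with $\gamma=\varepsilon/240$, using the order of the class with 0 placed first. There are $m(J+1)$ calls. For large $C_1$, all of them are accurate in this sense with probability at least $1-1/\mu$. Assume that this event holds.

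We show by induction that $x(P)\le4b$ at the start of scale $b$. At the first scale, $b\ge\mu/k\ge x(P)$.

If $x(P)\le4b$, a zero has probability $q_0\ge1/5$, and a value in a prefix $Q\subseteq P$ has probability $q=q_0x(Q)/b\le4q_0$. The empirical frequencies satisfy $|\hat q_0-q_0|\le\gamma$ and $|\hat q-q|\le2\gamma$. In particular $\hat q_0\ge1/10$, and so

$$|\hat x(Q)-x(Q)|=b\,\Big|\frac{\hat q}{\hat q_0}-\frac q{q_0}\Big|\le b\,\frac{2\gamma+4\gamma}{1/10}=\frac{\varepsilon b}4. \tag{9}$$

If Step 3 finds no prefix, then (9) gives $x(P)\le3b/4$. Otherwise, applying (9) to the new $P$ and to its predecessor gives

$$b/4\le x(P)\le3b/4+\delta\le2b.$$

In both cases the induction continues at scale $b/2$.

The estimate of a prefix $Q$ comes from the last scale $b$ that starts with $Q\subseteq P$. Either $b=1/m$, or $Q$ strictly contains the new $P$, in which case $x(Q)\ge b/4$. In both cases (9) gives the desired bound. Taking running maxima preserves the bound, because $x(Q)+\varepsilon(x(Q)+1/m)$ is nondecreasing in $Q$. ■

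We now prove Theorem 3.

**Proof:** Assume the event of Lemma 9. For a multi-prefix $A$, let $(\hat x,\hat y,\hat v)\in\mathcal K$ be the three arguments in $\hat F(A)$, and put $x=x(A)$. Summing over the classes gives $|\hat x-x|\le\varepsilon(1+x)$.

Within a class the ratios are nonincreasing. Summation by parts therefore writes $y(Q)$ as a combination of the loads of the prefixes of $Q$, with nonnegative coefficients that sum to at most $L$. The estimated quantities satisfy the same identity. Hence $|\hat y-y(A)|\le L\varepsilon(1+x)$.

Since $\tilde c_i\le1/k$ is constant on each class and within $\varepsilon^2$ of $c_i$,

$$|\hat v-v(A)|\le\varepsilon(1+x)/k+\varepsilon^2x\le2\varepsilon^2(1+x).$$

Lemma 4 with $\eta=2\varepsilon$, together with Lemma 3, shows that $|\hat F(A)-E[Z_A]|\le CL\varepsilon$ for every multi-prefix $A$. By Theorem 1, the maximizer $\hat A$ then has expected profit at least $Z^*-CL(\delta+\varepsilon)$. The failure event of Lemma 9 costs at most $Z^*/\mu\le L\varepsilon$ more.

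Every call has $\max\{2,1/b\}\le2m$. By Lemma 5, the exploration time satisfies

$$\rho E[\Theta]\le m(J+1)(1+2mn/k)\le Cm^3\ln^2\mu .$$

Inequality (7) with $\bar V=Z^*$ proves the theorem. For the stated choice of $m$, we have $m\ge k^{1-2\alpha}/2$, and so $\varepsilon\le\sqrt2\,\delta$. ■

## D Proof of Theorem 4

In all instances below, the profits are deterministic and the keywords are listed by nonincreasing ratio. Appendix D.1 proves parts (b) and (c), and it establishes the losses $ck^{-1/2}$ and $c\delta$ in part (a). Appendix D.2 establishes the loss $c\min\{1,(1+\log_k\bar H)/T\}$. Part (a) follows by taking the worst of these three instances.

### D.1 Lower Bounds on the Bias

Each construction ends with $4k^2T$ *candidate* keywords whose known parameters are identical. One candidate, the *needle*, has $p_i=1/4$. The others, which we call ordinary, have $p_i=1/2$. All costs lie in $[k^{-2},k^{-1}]$. A set is *exact* if it contains the needle and no other candidate.

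**Lemma 10** *Suppose that, wherever the needle is, every set that is not exact has expected profit at most $Z^*-g$. Then, for any policy, some position of the needle makes the average expected profit over $T$ periods at most $Z^*-g/2$.*

**Proof:** Run the policy on the instance in which all candidates are ordinary. Mark a candidate if, during the first $T$ periods, it is clicked or is the only candidate in a selected set. A period has at most $k^2$ clicks, so at most $(k^2+1)T\le2k^2T$ candidates are marked. Hence some candidate is marked with probability at most $1/2$.

Make this candidate the needle. Couple the two runs by using the same queries and policy coins, and by keeping each potential click on the needle with probability $1/2$. If the needle is unmarked in the first run, the runs coincide and no exact set is selected. ■

We describe keywords by their volumes. We let $\mu$ be the least even integer that is at least the total volume, which determines the $\lambda_i$. Unless stated otherwise, $S=\mu$. In every construction, $L=2$.

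**A bias of order $\delta$.** Let $\kappa=\max\{k^\alpha,400\}$ and $\Delta=\kappa/(4k)\le1/4$. Start with $k^2$ *base* keywords of cost $k^{-2}$, volume 1, ratio 2, and $p_i=1-\Delta$. The candidates have cost $1/k$, volume $\kappa$, and ratio 1. Thus the base has load $1-\Delta$, the needle has load $\Delta$, and an ordinary candidate has load $2\Delta$.

The base and the needle together have $x=1$, $y=2-\Delta$, and $v\le k^{-2}+\Delta/k$. Since $E[\min\{1,1+\sigma\xi\}]=1-\sigma/\sqrt{2\pi}$, Lemma 3 gives

$$Z^*\ge2-\Delta-\sqrt{\Delta/k}-5/k.$$

A set with no candidate earns at most $y\le2-2\Delta$. For a set with an ordinary candidate and base load $a\le1-\Delta$, inequality (3) gives the upper bound

$$\frac{x+a}{\max\{1,x\}}+\frac2k\ \le\ 1+\frac a{\max\{1,a+2\Delta\}}+\frac2k\ \le\ 1+\frac{1-\Delta}{1+\Delta}+\frac2k\ \le\ 2-\frac85\Delta+\frac2k .$$

As $k\Delta\ge100$, Lemma 10 applies with $g=2\Delta/5\ge\delta/10$.

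If $k^\alpha\ge400$, all keywords are small and $H\le3$. This proves part (b) and the term $\delta$ in part (a).

Suppose instead that $k^\alpha<400$. Then $\delta\le k^{-1/2}$ for large $k$, so the next construction covers part (a). For part (b), make each period empty with probability $399/400$. This divides all volumes and all expected profits by 400. All keywords become small, the total load still exceeds 1, and $\rho=1/400$. Lemma 10 applies with $g=\delta/4000$.

**A bias of order $k^{-1/2}$.** Use the same base with $p_i=1/2$, so that its load is $1/2$. Next come $k$ *filler* keywords of cost $1/k$, volume 1, ratio 1, and $p_i=1$. The candidates have cost $k^{-2}$, volume $2k^2$, and ratio 1. The needle has load $1/2$ and an ordinary candidate has load 1. Keyword $\mathcal I^*+1$ is a filler, so Assumption 1 holds and $H\le2$.

The base and the needle have $x=1$, $y=3/2$, and $v=k^{-2}$. By Lemma 3, $Z^*\ge3/2-5/k$.

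A set with an ordinary candidate has $y/x\le4/3$, so it earns at most $4/3+2/k$. A set with no candidate and with filler load at most $1/4$ earns at most $y\le5/4$.

Any other set $A$ that is not exact has $x\le3/2$, $y\le x+1/2$, and

$$\sigma^2:=v-\frac{x^2}\mu\ge\frac1{4k}-\frac9{4k^2}\ge\frac1{9k}.$$

Put $d=|1-x|$ and $e=E|1-x-\sigma\xi|$. Then $e\ge d$ and $e\ge\sigma E|\xi|\ge3\sigma/4$. For $x\le3/2$ we also have $(1+\frac1{2x})\min\{1,x\}\le3/2-d/3$. Therefore

$$F(A)\le\Big(1+\frac1{2x}\Big)\Big(\min\{1,x\}-\frac{e-d}2\Big)\le\frac32-\frac d3-\frac{e-d}2\le\frac32-\frac e3\le\frac32-\frac1{12\sqrt k}.$$

By Lemma 3, for large $k$ we can apply Lemma 10 with $g=1/(13\sqrt k)$.

**Proof of Proposition 1:** In the last construction, replace the candidates by $k^2$ keywords of cost $k^{-2}$, volume 1, ratio $1-1/k$, and $p_i=1/2$. All keywords are now small with $\alpha=0$. By Lemma 3, the base together with the new keywords earns $3/2-O(1/k)$.

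A prefix that avoids the new keywords earns at most $3/2-1/(12\sqrt k)+4/k$, by the bounds above. Any longer prefix contains the base and all fillers, so it has $y/x\le4/3$ and earns at most $4/3+2/k$. ■

**A constant bias.** Let $S$ equal $\mu/2$ or $3\mu/2$ with equal probability. Then $\rho=h(1)=3/4$ and $h(2)=1$. Take $k^2+1$ base keywords with $p_i=1$, so that Assumption 1 holds with $H\le2$. The candidates have cost $k^{-2}$, volume $4k^2$, and ratio $3/2$. The needle has load 1 and an ordinary candidate has load 2.

By (3), the needle together with $k^2$ base keywords earns $7/4-O(k^{-1/2})$. A set with no candidate earns at most $2h(1+k^{-2})+2/k=3/2+O(1/k)$. A set with an ordinary candidate has $y/x\le5/3+O(k^{-2})$, so it earns at most $5/3+O(1/k)$. For large $k$, Lemma 10 applies with $g=1/13$, which proves part (c).

### D.2 A Lower Bound on the Convergence Rate

Take $M$ blocks of $2k$ keywords, each with cost $1/k$ and volume 1, and let $S=\mu=N=2kM$. Block $j$ has ratio $8^{-j}$. In instance $\theta\in[M]$, the blocks before $\theta$ have $p_i=0$ and the other blocks have $p_i=1$.

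Assumption 1 holds with $H\le2M$. Applying (3) to block $\theta$ gives $Z^*\ge0.95\cdot8^{-\theta}$ for large $k$.

**The case $\bar H<k^3$.** Here a loss of $c/T$ suffices. Let $M=2$, and consider the set selected in the first period.

If its load in block 2 is at most $1/2$, it earns at most $8^{-2}/2$ in instance 2. Otherwise, in instance 1 it has

$$\frac yx\le\frac{2+1/16}{2+1/2}\cdot\frac18=\frac{0.825}8.$$

By (3), in either case the set earns at most $0.9Z^*$ in one of the two instances. The law of the first set does not depend on $\theta$. Hence one instance has an expected loss of at least $Z^*/20$ in the first period.

**The case $\bar H\ge k^3$.** Let $M=\lfloor\bar H/2\rfloor$. Run the policy on all $M$ instances at once, with the same coins and the same queries. At the start of a period, group the instances by their histories. All instances in a group select the same set $A$.

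List the queries of the period that fall in $A$. Call such a query a *record* if fewer than $k$ earlier queries in the list have a block index at least as large as its own. Among the first $u$ queries of the list, at most $k$ can have fewer than $k$ others with a block index at least as large. By exchangeability, the $u$th query is a record with probability at most $k/u$. The expected number of records is therefore at most $k(1+\ln N)$. This is at most $k^2-1$ for large $k$, because $N\le k2^k$.

In instance $\theta$, the clicked queries are the first $k$ queries of the list that lie in blocks $\theta,\dots,M$, or all of these if there are fewer. Each clicked query is a record. This has two consequences.

First, two instances $\theta<\theta'$ in the group have the same clicks, and hence the same observations, unless a record lies in one of the blocks $\theta,\dots,\theta'-1$. The number of groups into which the group splits is thus at most one more than the number of records. By induction, the expected number of groups at the start of period $t$ is at most $k^{2(t-1)}$.

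Second, an instance $\theta$ in the group receives a click in its own block $\theta$ only if that block contains a record. Summing over the groups,

$$\sum_{\theta=1}^M\mathcal P\{\text{instance }\theta\text{ has a click in block }\theta\text{ in period }t\}\le k^{2t}.$$

Let $T_0=\lfloor\frac13\log_k\bar H\rfloor\ge(1+\log_k\bar H)/8$. For $t\le T_0$ and large $k$, we have $k^{2t}\le\bar H^{2/3}\le M/8$.

In instance $\theta$, the profit of a period is always at most $8^{-\theta}$. Without a click in block $\theta$, it is at most $8^{-\theta}/8$. For each $t\le T_0$, the average of $E[Z_{A_t}]/Z^*$ over the instances is therefore at most $(1/8+1/8)/0.95<1/2$. In later periods this ratio is at most 1. Hence some instance satisfies

$$\frac{\sum_{t=1}^TE[Z_{A_t}]}{TZ^*}\le1-\frac{\min\{T,T_0\}}{2T},$$

which completes the proof of Theorem 4. ■
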